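\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ju}{\langle u\rangle}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[L\'evy processes without the observation times]{Pointwise estimation for Gamma-type L\'evy processes without the observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pure jump L\'evy process with L\'evy density $N$ is sampled on $[0,T]$ at irregular times, at most $\delta$ apart, and these times are not recorded. We estimate $g(x)=xN(x)$ at a point, when $g$ has a jump at the origin of size between $a>0$ and $A$. The small increments then carry enough information to replace the missing times. Uniformly consistent estimation is possible if and only if $\tau=A\delta<1$. For local regularity $\beta$, the minimax quadratic risk decreases with the exact exponent
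$$\min\Big\{\frac{2\beta}{2\beta+1+2\tau},\ 1-\frac4\pi\arctan\sqrt{\sin\frac{\pi\tau}2}\Big\}.$$
The first term is the exponent for known times, so that below a critical value of $\tau$ their loss costs at most a constant factor. We also give a bandwidth selection rule which adapts to $\beta$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t,t\ge0)$ be a real L\'evy process such that
\begin{equation}\label{fc}
\E e^{iuX_t}=e^{-tw(u)},\qquad w(u)=\int(1-e^{iux})N(x)dx,
\end{equation}
where $g(x)=xN(x)$ is integrable. It is sampled at deterministic times $0=t_0<\dots<t_n=T$, with gaps $\Delta_k=t_k-t_{k-1}\le\delta$ and increments $Z_k=X_{t_k}-X_{t_{k-1}}$. We want to estimate $g(x_0)$, for $x_0\neq0$, as $T\to\infty$. For known times, this type of problem is treated in \cite{CG,DM} at high frequency, in \cite{NR,K14} at low frequency, and in \cite{K15} for general irregular designs.

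Bec and Lacour \cite[Section 5]{BL} propose, for irregular high frequency data, the kernel estimator
\begin{equation}\label{BLest}
\frac1T\sum_{k=1}^nZ_kK_h(x_0-Z_k).
\end{equation}
The times $t_1,\dots,t_{n-1}$ do not appear in this formula. On the other hand, its risk bound contains the term $(\sum_k\Delta_k^2/T)^2$, which is made negligible by a condition that reads $\delta=O(T^{-1/2})$ for a regular grid. This raises the following question. \emph{If the intermediate times are really lost, so that only $T$ and $Z_1,\dots,Z_n$ remain, how well can $g(x_0)$ be estimated?}

We answer it when $g$ has a jump $\alpha=g(0+)-g(0-)>0$ at the origin. Two of the four processes simulated in \cite{BL}, the Gamma and Variance Gamma processes, are of this kind. There the jump violates the regularity assumptions. Here it is what makes estimation possible.

To see why, let $\nu$ be the probability measure which gives mass $\Delta_k/T$ to each $\Delta_k$, and set
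\begin{equation}\label{defs}
\Phi(z)=\int\frac{1-e^{-tz}}t\,\nu(dt),\qquad \phi=\Phi\circ w,\qquad m=\Phi'\circ w .
\end{equation}
The statistic $\hat\phi(u)=T^{-1}\sum_k(1-e^{iuZ_k})$ has mean $\phi(u)$, and
\begin{equation}\label{ident}
\E[i\hat\phi'(u)]=i\phi'(u)=g^*(u)m(u),\qquad g^*(u)=\int e^{iux}g(x)dx.
\end{equation}
Estimator \eqref{BLest} amounts to replacing $m$ by $1$. To do better, one has to separate the two unknown functions $\Phi$ and $w$ from their composition. Now $w(u)=\alpha\log u+b+O(1/u)$ as $u\to+\infty$, for some constant $b$. Hence the high frequencies of $\phi$ show the entire function $\Phi$ on a half-line, up to an affine change of variable. Analytic continuation and the relations $\Phi(0)=0$, $\Phi'(0)=1$ can then give $\Phi$, provided that the remainder $O(1/u)$ cannot be mistaken for the contribution $u^{-\alpha\Delta_k}$ of a gap.

Let $A$ be an upper bound for $\alpha$, let $\beta$ be the regularity of $g$ near $x_0$, and put
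\begin{equation}\label{expo}
\tau=A\delta,\qquad\rho(\tau)=\frac{2\beta}{2\beta+1+2\tau},\qquad
\theta(\tau)=1-\frac4\pi\arctan\sqrt{\sin\frac{\pi\tau}2}.
\end{equation}
The curves $\rho$ and $\theta$ cross at a single point $\tau_\beta\in(0,1)$. We prove that the minimax quadratic risk has three regimes.
\begin{itemize}
\item If $\tau<\tau_\beta$, it has order $T^{-\rho(\tau)}$, as when the times are known.
\item If $\tau_\beta\le\tau<1$, it is $T^{-\theta(\tau)+o(1)}$, and more regularity near $x_0$ does not improve the exponent.
\item If $\tau\ge1$, it does not tend to zero.
\end{itemize}
The gaps are arbitrary in $(0,\delta]$, and $\delta$ need not tend to zero.

The exponent $\rho$ is known from the work of Kappus \cite{K14,K15}, whose estimators use the times. Unknown times have mostly been studied as random time changes. Figueroa-L\'opez \cite{FL} works at high frequency, and Belomestny and Schoenmakers \cite{BS} estimate the law of the time when the L\'evy process is known. The closest work is that of Belomestny \cite{Bel}, who meets the same composition of two unknown functions at low frequency. He separates them by using at least two independent coordinates, and he shows by an example with unbounded random times that the one-dimensional model is not identifiable in general \cite[Section 2.3]{Bel}. To our knowledge, the threshold $\tau=1$, the exponent $\theta$ and the absence of loss below $\tau_\beta$ are new.

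Several ideas come from elsewhere. The expansion of $w$ is used by Trabs \cite{Tr} to estimate $\alpha$. Identification of a mixing law through a tail condition and analyticity is familiar in duration models \cite{ER,Ab}. Power laws in analytic continuation are studied in \cite{Tre,GH}, and complex analysis gives sharp statistical exponents in \cite{PSW}. Minimum distance fitting of a L\'evy model is used in \cite{NR}.

Section~\ref{Not} contains the assumptions. Upper bounds, lower bounds and bandwidth selection are in Section~\ref{Risk}. Section~\ref{Ex} gives examples and Section~\ref{Known} makes the comparison with known times. Section~\ref{Proofs} is devoted to the proofs.

\section{Notations and assumptions}\label{Not}

We write $\ju=1+|u|$ and $x_-=\max(-x,0)$. Convolution is denoted by $\star$, and $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. We fix $0<a<A$, $L>0$, $\beta\ge1$ and, without loss of generality, $x_0>0$. The L\'evy densities under study are the nonnegative functions
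$$N(x)=\frac{e^{-|x|}}{|x|}\big(\alpha_+\ind_{x>0}+\alpha_-\ind_{x<0}\big)+r(x),\qquad\alpha_\pm\ge0,$$
subject to the following conditions.
\begin{description}
\item[G1] $\alpha=\alpha_++\alpha_-$ belongs to $[a,A]$.
\item[G2] For $j=0,1,2$, the $\mathbb L^1$ norm and the total variation of $x^jr(x)$ are at most $L$.
\item[G3] $|\Im w(u)|\le\pi A$ for all $u$.
\item[G4($\beta$)] On $[x_0/2,3x_0/2]$, the derivatives of $g$ up to order $l=\lfloor\beta\rfloor$ are bounded by $L$, and $|g^{(l)}(x)-g^{(l)}(y)|\le L|x-y|^{\beta-l}$.
\end{description}
We call $\G$ the set of functions $g$ satisfying G1--G3, and $\G_\beta$ the subset where G4($\beta$) also holds. The factor $e^{-|x|}$ is only a normalization, since $r$ may have polynomial tails. Assumption G3 prevents cancellations in $m$. It holds if $N$ is even. It also holds if $|g|$ decreases on each side away from the origin (the self-decomposable case), by the second mean value theorem and the bound $|\int_0^yx^{-1}\sin x\,dx|<2$.

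We take $L$ large enough for the Gamma L\'evy densities
\begin{equation}\label{gam}
\alpha x^{-1}e^{-\lambda x}\ind_{x>0},\qquad\alpha\le A,\quad1\le\lambda\le2,
\end{equation}
to satisfy G2 and G4($\beta$) with $L/2$. The minimax risk without the times is
$$R_T=\inf_{\tilde g}\ \sup_{g\in\G_\beta}\ \sup_{(\Delta_k)}\ \E\big[(\tilde g-g(x_0))^2\big].$$
The last supremum is over all finite sequences in $(0,\delta]$ with sum $T$. The estimator $\tilde g$ is a function of $(n,Z_1,\dots,Z_n)$, and may depend on $T$, $\delta$ and the constants of the class. We denote by $R_T^\circ$ the same quantity when $\tilde g$ may also use the gaps. Clearly $R_T^\circ\le R_T$.

The kernel satisfies the following condition throughout.
\begin{description}
\item[K1] $K^*$ is smooth, even, with values in $[0,1]$ and support in $[-1,1]$, and equals $1$ near $0$.
\end{description}
Thus $K$ is a Schwartz function with integral $1$ whose other moments vanish. We set $K_h=h^{-1}K(\cdot/h)$.

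\section{Risk bound}\label{Risk}

In the upper bounds we fix $\tau_0\in(0,1)$ and assume $\tau=A\delta\le\tau_0$; the mesh $\delta$ may depend on $T$. These bounds hold for $T\ge T_0$, where $T_0$ and the constants $C$ depend only on $a,A,L,\beta,x_0,\tau_0,K$.

\subsection{Risk bound for a fixed bandwidth}

A \emph{model} is a pair $(g,\nu)$, where $g\in\G$ and $\nu$ is any probability measure on $(0,\delta]$. Each model defines functions $\phi$ and $m$ by \eqref{defs}, and $m$ has no real zero (see \eqref{mb} below). Put
$$\|f\|_T=\sup_{j\in\mathbb N}\frac{|f(e^{j/T}-1)|}{1+j/T},\qquad
\eps_T=\frac{\log T}{\sqrt T},\qquad\eta_T=\frac{(\log T)^3}{T^{\theta(\tau_0)/2}}.$$
The main step is that $\phi$ determines $m$ in a stable way, with a bound on the relative error.

\begin{lem}\label{stab}
If two models satisfy $\|\phi_1-\phi_2\|_T\le3\eps_T$, then
$$\sup_{|u|\le T^{1/3}}\Big|\frac{m_2(u)}{m_1(u)}-1\Big|\le C\eta_T.$$
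\end{lem}

If $\phi_1=\phi_2$, letting $T\to\infty$ gives $m_1=m_2$, hence $g_1=g_2$ by \eqref{ident}. The entire functions $\Phi_1,\Phi_2$ then agree on the curve $w(\R)$, so that $\nu_1=\nu_2$. With $\nu_j(dt)=t\,\pr(Y_j\in dt)/\E Y_j$, this proves the following identification result.

\begin{cor}
Let $X^1,X^2$ be L\'evy processes with $g_1,g_2\in\G$. Let $Y_1,Y_2$ be random times, independent of the processes, with the same mean and with values in $(0,\delta]$, where $A\delta<1$. If $X^1_{Y_1}$ and $X^2_{Y_2}$ have the same law, then $g_1=g_2$ and $Y_1,Y_2$ have the same law.
\end{cor}

To build the estimator, we choose a model which minimizes $\|\hat\phi-\phi\|_T$ up to $\eps_T$, and we call $\hat m$ its function $m$. This can be done measurably. Indeed $\phi(u)=o(\log u)$ for each model, by dominated convergence, so the family of functions $\phi$ is separable for $\|\cdot\|_T$, and we take the first suitable term of a dense sequence. We then define
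\begin{equation}\label{est}
\hat g_h=\frac1{2\pi}\int e^{-iux_0}\frac{K^*(hu)}{\hat m(u)}\ \frac1T\sum_{k=1}^nZ_ke^{iuZ_k}\,du .
\end{equation}
Let $\hat g_h^\circ$ be the same expression with the true $m$ in place of $\hat m$.

\begin{lem}\label{bv}
For $g\in\G_\beta$ and $h\le1$,
$$|\E\hat g_h^\circ-g(x_0)|\le Ch^\beta,\qquad\Var(\hat g_h^\circ)\le\frac C{Th^{1+2\tau}}.$$
\end{lem}

We denote by $[y]$ the projection of a real $y$ on $[0,A+L]$, an interval which contains $g(x_0)$, and we set $h_0=T^{-1/(3+2\tau)}$.

\begin{prop}\label{upper}
For $g\in\G_\beta$, any gaps in $(0,\delta]$ and $h_0\le h\le1$,
$$\E\big[([\hat g_h]-g(x_0))^2\big]\le C\Big(h^{2\beta}+\frac1{Th^{1+2\tau}}+\frac{(\log T)^8}{T^{\theta(\tau_0)}}\Big).$$
For $h=T^{-1/(2\beta+1+2\tau)}$, the first two terms are equal to $T^{-\rho(\tau)}$.
\end{prop}

Neither exponent can be improved, and the restriction $\tau<1$ is necessary.

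\begin{thm}\label{lower}
The following bounds hold for $T$ large enough.
\begin{enumerate}
\item[(i)] $R_T^\circ\ge C^{-1}T^{-\rho(\tau)}$, uniformly in $0<\tau\le1$.
\item[(ii)] For fixed $0<\tau_1<\tau<1$, there is $C$ such that $R_T\ge C^{-1}(\log T)^{-2}T^{-\theta(\tau_1)}$.
\item[(iii)] If $\tau\ge1$, then $R_T\ge C^{-1}$.
\end{enumerate}
\end{thm}

Together, these bounds give our main result.

\begin{thm}\label{main}
The equation $\theta(\tau)=\rho(\tau)$ has a unique solution $\tau_\beta$ in $(0,1)$. For fixed $\delta$ and $T\to\infty$,
$$R_T\asymp T^{-\rho(\tau)}\ \text{ if }\tau<\tau_\beta,\qquad
R_T=T^{-\theta(\tau)+o(1)}\ \text{ if }\tau_\beta\le\tau<1,\qquad
R_T\asymp1\ \text{ if }\tau\ge1.$$
The first relation also holds when $\delta$ depends on $T$ and $\limsup\tau<\tau_\beta$.
\end{thm}

In particular, if $\delta\to0$, the rate $T^{-2\beta/(2\beta+1)}$ is attainable without the times exactly when $\delta=O(1/\log T)$. In the middle regime the theorem gives the exponent; we do not determine the factor $T^{o(1)}$.

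\subsection{Bandwidth selection}

The function $\hat m$ depends neither on $h$ nor on $\beta$, so a comparison rule in the manner of \cite{GL,BL} applies. Let $\mathcal H=\{2^{-j},j\in\mathbb N\}\cap[h_0,1]$ and
$$V(h)=C_0\frac{\log T}{Th^{1+2\tau}},\qquad
B(h)=\max_{h'\in\mathcal H,\,h'\le h}\big(|\hat g_h-\hat g_{h'}|^2-V(h')\big)_+.$$
We select $\hat h\in\arg\min_{h\in\mathcal H}\{B(h)+V(h)\}$.

\begin{thm}\label{adapt}
Let $C_0$ be larger than a constant depending only on $a,A,L,x_0,\tau_0,K$. Then, for every $\beta\ge1$, every $g\in\G_\beta$ and any gaps in $(0,\delta]$,
$$\E\big[([\hat g_{\hat h}]-g(x_0))^2\big]\le C\Big\{\Big(\frac{\log T}T\Big)^{\rho(\tau)}+\frac{(\log T)^8}{T^{\theta(\tau_0)}}\Big\}.$$
\end{thm}

For fixed $\tau<1$ we may take $\tau_0=\tau$. A single estimator then reaches the minimax exponent for all $\beta\ge1$.

\section{Examples}\label{Ex}

\textbf{Example 1.} For the Gamma process, $g(x)=\alpha e^{-\lambda x}\ind_{x>0}$. Assumptions G2--G4($\beta$) hold for every $\beta$, with a suitable $L$. The simulations of \cite{BL} use $\alpha=1$ and the steps $0.02$ and $0.05$.

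\textbf{Example 2.} For the Variance Gamma process with variance rate $v$, the function $|g|$ decreases exponentially from the value $1/v$ on each side of the origin, so $\alpha=2/v$. With the value $v=0.1686$ used in \cite{BL} and $A=\alpha$, the threshold for consistency is $\delta=0.0843$.

The table gives both exponents in these settings, for $A=\alpha$ and $\beta=1$, in which case $\tau_\beta\approx0.052$.
\begin{center}
\begin{tabular}{lcccc}
&$\delta$&$\tau$&$\rho(\tau)$&$\theta(\tau)$\\\hline
Gamma&0.02&0.020&0.66&0.78\\
Gamma&0.05&0.050&0.645&0.652\\
Variance Gamma&0.02&0.237&0.58&0.31\\
Variance Gamma&0.05&0.593&0.48&0.07
\end{tabular}
\end{center}
Losing the times does not change the minimax rate in the first two lines, and slows it considerably in the last two.

\textbf{Example 3.} Add to a Gamma process an independent compound Poisson process with centered Gaussian jumps. This leaves $\Im w$ unchanged, and all the assumptions hold for $L$ large. The lower bound $a$ affects only the constants, so the Gamma component may be small. It may not be absent: when $\alpha=0$, the function $w$ is bounded and our method does not apply.

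The estimator involves an infinite-dimensional fit and uses very small increments. We do not address its computation, nor the effect of rounding the data.

\section{Known observation times}\label{Known}

The rate in the next statement is the one found in \cite{K14,K15} for related classes. We include it so that the two minimax risks are compared on the same class.

\begin{prop}\label{known}
Uniformly in $\tau\le\tau_0<1$, we have $R_T^\circ\asymp T^{-\rho(\tau)}$.
\end{prop}

Hence $R_T/R_T^\circ$ is bounded for $\tau<\tau_\beta$, and equals $T^{\rho(\tau)-\theta(\tau)+o(1)}$ for $\tau_\beta\le\tau<1$.

\section{Proofs}\label{Proofs}

The exponent $\theta$ comes from the two propositions below, which are proved in Sections~\ref{pconf} and~\ref{pextra}.

\begin{prop}\label{conf}
Let $0<\tau<1$ and $U=\{0<\Re z<1\}\setminus(0,\tau]$. There is a holomorphic function $\Omega$ on $U$ with $\Omega(\bar z)=\overline{\Omega(z)}$, continuous up to the boundary except at $0$ (the two sides of the slit being distinguished), such that $\omega=\Re\Omega$ has the following properties.
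\begin{enumerate}
\item[(a)] $0\le\omega\le1$. Moreover $\omega=1$ on the line $\Re z=0$, and $\omega=0$ on the slit and on the line $\Re z=1$.
\item[(b)] For some $z_*\in(\tau,1)$, we have $\Omega(z_*)=\theta(\tau)$, $\Omega'(z_*)=0$ and $\Omega''(z_*)<0$, and $\omega(z_*+iy)$ increases with $|y|$.
\item[(c)] $\theta(\tau)+z_*<1$. For some $y_*>0$, $\omega(z)\ge\theta(\tau)+z_*-\Re z$ when $|\Im z|=y_*$.
\end{enumerate}
\end{prop}

\begin{prop}\label{extra}
Let $0<\tau<1$, $R\ge1$ and $\eps=e^{-\ell}$. Let $D$ be an entire function such that
$$|D(s)|\le(1+|s|)e^{\tau(\Re s)_-}\ \text{ on }\mathbb C,\qquad|D(s)|\le e^{-s}+\eps(1+s)\ \text{ on }[0,\infty).$$
There are $C,\ell_0$, depending only on $\tau$ and $R$, such that for $\ell\ge\ell_0$,
$$|D(s)|+|D'(s)|\le C\ell^2\eps^{\theta(\tau)}e^{-\tau\Re s}\qquad\text{if }-R\le\Re s\le3\ell/4,\ \ |\Im s|\le R.$$
\end{prop}

We also use Bernstein's inequality in the following form. If $W_k$ are independent real variables bounded by $W$, whose variances sum to at most $v$, then
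$$\pr\Big(\Big|\sum_k(W_k-\E W_k)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2Wx}\Big).$$

\subsection{Proof of Lemma \ref{stab}}

$\bullet$ \emph{First step: bounds valid for every model.}
By G1 and G2, the functions $g$ and $xg$ are bounded in $\mathbb L^1\cap\mathbb L^\infty$, and $|g^*(u)|+|r^*(u)|\le C/\ju$. Moreover
$$w(u)=\alpha_+\log(1-iu)+\alpha_-\log(1+iu)+r^*(0)-r^*(u).$$
Let $b=r^*(0)-i\pi(\alpha_+-\alpha_-)/2$ and $\sigma=(w-b)/\alpha$. Then $|b|\le C$ and, for a constant $R\ge1$,
\begin{equation}\label{sig}
|\sigma(u)-\log\ju|\le R/\ju,\qquad u\ge0.
\end{equation}
Let $M(u)=\int\ju^{-\alpha t}\nu(dt)$. By G3, the arguments of the numbers $e^{-tw(u)}$, $0<t\le\delta$, lie in an interval of length at most $\pi\tau_0$. Hence $|m(u)|\ge\cos(\pi\tau_0/2)\int e^{-t\Re w(u)}\nu(dt)$. With \eqref{sig} and $w'=-ig^*$, we get for all real $u$
\begin{equation}\label{mb}
\ju^{-\tau}\le M(u)\le1,\qquad|m(u)|\ge\frac{M(u)}C,\qquad|\phi'(u)|+|m'(u)|\le\frac{CM(u)}{\ju}.
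\end{equation}
Finally let $G(s)=\Phi(\alpha s+b)$, so that $\phi=G\circ\sigma$ and $\alpha m=G'\circ\sigma$. Directly from \eqref{defs},
\begin{equation}\label{Gb}
\begin{gathered}
|G(s)|\le C(1+|s|)e^{\tau(\Re s)_-}\quad\text{on }\mathbb C,\\
|G'(s)|+|G''(s)|\le CM(u)\quad\text{if }|s-\log\ju|\le R.
\end{gathered}
\end{equation}

$\bullet$ \emph{Second step: comparison of $G_1$ and $G_2$.}
Let $D=G_1-G_2$. By \eqref{mb}, the functions $s\mapsto\phi_j(e^s-1)$ are $C$-Lipschitz on $[0,\infty)$. So the assumption extends from the grid to the half-line:
$$|\phi_1(u)-\phi_2(u)|\le C\eps_T(1+\log\ju),\qquad u\ge0.$$
For $s=\log\ju$, \eqref{sig} and \eqref{Gb} give $|G_j(s)-\phi_j(u)|\le Ce^{-s}$. Thus $D/C$ satisfies the assumptions of Proposition~\ref{extra}, with $\tau_0$ and $\eps=\eps_T$. Here $\ell\sim\frac12\log T$, so the conclusion applies at $s=\sigma_2(u)$ for $0\le u\le T^{1/3}$. For these $u$ we also have $\eps_T\le\eps_T^{\theta(\tau_0)}\ju^{-\tau_0}$, because $\theta(\tau_0)+\tau_0<1$. Therefore
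\begin{equation}\label{small}
|\phi_1(u)-\phi_2(u)|+|D(\sigma_2(u))|+|D'(\sigma_2(u))|\le C\eta_T\ju^{-\tau_0}\le C\eta_TM_1(u).
\end{equation}

$\bullet$ \emph{Third step: comparison of $m_1$ and $m_2$.}
Let $d(u)=|\sigma_1(u)-\sigma_2(u)|$. We have
$$G_1(\sigma_1)-G_1(\sigma_2)=\phi_1-\phi_2-D(\sigma_2).$$
Since $|G_1'(\sigma_1)|=\alpha_1|m_1|\ge M_1/C$, Taylor's formula, \eqref{Gb} and \eqref{small} yield $d\le C_1\eta_T+C_1d^2$ on $[0,T^{1/3}]$, for a constant $C_1$. So $d$ takes no value in $(2C_1\eta_T,1/(2C_1)]$. It is continuous, and $d(T^{1/3})\le2RT^{-1/3}$ by \eqref{sig}. For $T$ large, it follows that $d\le2C_1\eta_T$ on the whole interval. Then
$$|\alpha_1m_1-\alpha_2m_2|\le|G_1'(\sigma_1)-G_1'(\sigma_2)|+|D'(\sigma_2)|\le C\eta_T|m_1|.$$
At $u=0$ we have $m_1=m_2=1$, so $|\alpha_1-\alpha_2|\le C\eta_T$. As $\alpha_2\ge a$, the result follows for $u\ge0$, and by conjugation for $u\le0$. $\Box$

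\subsection{Proof of Lemma \ref{bv}}

By \eqref{ident}, $\E\hat g_h^\circ=K_h\star g(x_0)$. The difference between $g(x_0+y)$ and its Taylor polynomial of degree $\lfloor\beta\rfloor$ is at most $C|y|^\beta$. This follows from G4($\beta$) if $|y|\le x_0/2$, and from the boundedness of $g$ otherwise. Assumption K1 then gives the bound on the bias.

Next, $\hat g_h^\circ=T^{-1}\sum_kZ_k\mathcal K_h(x_0-Z_k)$, where $\mathcal K_h$ is the real function with Fourier transform $K^*(hu)/m(u)$. Let $P_t$ be the law of $X_t$. Differentiating \eqref{fc} twice shows that $z^2P_t(dz)$ has density $(t\,xg+t^2g\star g)\star P_t$. For $t\le\delta$, both the supremum and the integral of this density are at most $Ct$. By Plancherel's formula and \eqref{mb},
$$\Var(\hat g_h^\circ)\le\frac C{T^2}\sum_k\Delta_k\|\mathcal K_h\|_2^2\le\frac CT\int_{|u|\le1/h}\ju^{2\tau}du\le\frac C{Th^{1+2\tau}}.\qquad\Box$$

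\subsection{Proof of Proposition \ref{upper}}

Let $E=\{\|\hat\phi-\phi\|_T\le\eps_T\}$. Take $u=e^{j/T}-1$ and $y=1+j/T$. The terms of $\hat\phi(u)$ are bounded by $2/T$, and their variances sum to at most
$$T^{-2}\sum_k2\big(1-\Re e^{-\Delta_kw(u)}\big)\le2|w(u)|/T\le Cy/T.$$
Bernstein's inequality, applied to the real and imaginary parts, gives
$$\pr\big(|\hat\phi(u)-\phi(u)|>y\eps_T\big)\le4\exp(-y(\log T)^2/C).$$
Summing over $j$, we get $\pr(E^c)\le1/T$.

On $E$, the fitted model and the true one satisfy the assumption of Lemma~\ref{stab}. Since $1/h_0\le T^{1/3}$, we have on $E$
\begin{equation}\label{rem}
\sup_{h\ge h_0}|\hat g_h-\hat g_h^\circ|\le C\eta_TJ,\qquad J=\int_{|u|\le1/h_0}\Big|\frac{\hat\phi'(u)}{m(u)}\Big|du.
\end{equation}
The bound $\E Z_k^2\le C\Delta_k$ gives $\E|i\hat\phi'-g^*m|^2\le C/T$. By Minkowski's inequality,
\begin{equation}\label{Jb}
(\E J^2)^{1/2}\le C\int_{|u|\le1/h_0}\Big(\frac1{\ju}+\frac{\ju^\tau}{\sqrt T}\Big)du\le C\log T.
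\end{equation}
The projection does not increase the error, and bounds it by $A+L$ on $E^c$. We conclude with Lemma~\ref{bv}. $\Box$

\subsection{Proof of the lower bounds}

For $\Re z>0$, let $\gamma_z(x)=x^{z-1}e^{-x}\ind_{x>0}/\Gamma(z)$, so that $\gamma_z^*(u)=(1-iu)^{-z}$. Let $H^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$, which is at most the $\chi^2$ divergence. We use the two-point bound \cite[Chapter 2]{Tsy}: if $nH^2(Q_0,Q_1)\le1/16$ and $\varsigma=|g_0(x_0)-g_1(x_0)|$, then every estimator satisfies
\begin{equation}\label{lecam}
\sum_{j=0,1}Q_j^{\otimes n}\big(|\tilde g-g_j(x_0)|\ge\varsigma/2\big)\ge3/4.
\end{equation}

The densities \eqref{gam} satisfy G2 and G4($\beta$) with $L/2$, and $|\Im w|\le\pi A/2$ for them. Hence G2--G4($\beta$) remain true if we add a perturbation for which the quantities in G2 and G4($\beta$) are small enough, and then multiply by a factor close to $1$. Below, $c>0$ is a small constant which does not depend on $T$.

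\medskip
\noindent\emph{Proof of Theorem \ref{lower}(i).}
Take $n=\lceil T/\delta\rceil$ equal gaps $\Delta=T/n$, and set $t=A\Delta=\tau-O(1/T)$ and $h=T^{-1/(2\beta+1+2\tau)}$. Let $\psi$ be smooth, supported in $[-1,1]$, with $\int\psi=0$ and $\psi(0)=1$. Put
$$N_0=Ax^{-1}e^{-x}\ind_{x>0},\qquad N_1=N_0+r,\qquad r(x)=ch^\beta\psi((x-x_0)/h).$$
Both are in the class, and $\varsigma=cx_0h^\beta$. The increments have densities $f_0=\gamma_t$ and $f_1=\gamma_t\star\sum_{j\ge0}\Delta^jr^{\star j}/j!$.

Write $\tilde f(x)=e^{3x/4}f(x)$; this operation commutes with convolution. Since $1/\gamma_t(x)\le Ct^{-1}e^{3x/2}$ for $x>0$, Young's inequality gives
$$\int\frac{(f_1-f_0)^2}{f_0}\le\frac Ct\|\tilde f_1-\tilde f_0\|_2^2\le C\Delta\|\tilde r\star\tilde\gamma_t\|_2^2.$$
We have $\tilde\gamma_t^*(u)=(1/4-iu)^{-t}$. The properties of $\psi$ give
$$|\tilde r^*(u)|\le Cch^{\beta+1}\min\big(h\ju,1/(h\ju)\big).$$
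By Plancherel's formula, $nH^2\le Cc^2Th^{2\beta+1+2t}\le Cc^2$, and \eqref{lecam} applies. $\Box$

\medskip
For the other two bounds we use random gaps. Their sum must be exactly $T$, which we obtain by changing the unit of time.

\begin{lem}\label{red}
Let $\alpha>0$ and $n\ge1$. For $j=0,1$, let $g_j$ have exponent $w_j$, let $\Pi_j$ be a law on $(0,\infty)$, and let $Q_j$ have characteristic function $\int e^{-yw_j(u)/\alpha}\Pi_j(dy)$. Under hypothesis $j$, draw $Y_1,\dots,Y_n$ independently from $\Pi_j$ and put $\Lambda=\sum_kY_k/(\alpha T)$. Let $\varsigma=|g_0(x_0)-g_1(x_0)|$. Assume that $nH^2(Q_0,Q_1)\le1/16$ and that, under each hypothesis, the event
\begin{equation}\label{adm}
\Lambda g_j\in\G_\beta,\qquad\max_kY_k\le\alpha\Lambda\delta,\qquad|\Lambda-1|\,g_j(x_0)\le\varsigma/4
\end{equation}
has probability at least $7/8$. Then $R_T\ge\varsigma^2/64$.
\end{lem}

Indeed, sample the process associated with $\Lambda g_j$ at the gaps $Y_k/(\alpha\Lambda)$, whose sum is $T$. The factor $\Lambda$ cancels in \eqref{fc}, so the increments have marginal law $Q_j^{\otimes n}$. By \eqref{lecam}, for one value of $j$, there is probability at least $1/4$ that \eqref{adm} holds and $|\tilde g-\Lambda g_j(x_0)|\ge\varsigma/4$. Conditioning on $(Y_k)$ proves the lemma.

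Note also that dividing both processes by $\lambda$ replaces $g_j(x)$ by $g_j(\lambda x)$ and does not change $H^2(Q_0,Q_1)$.

\medskip
\noindent\emph{Proof of Theorem \ref{lower}(ii).}
We perturb the law of the gaps, and then find a perturbation of the process which has almost the same effect on the increments.

Let $\Omega$ and $z_*$ be given by Proposition~\ref{conf} for $\tau_1$, and let $\theta_1=\theta(\tau_1)$. Choose $\kappa\in(1,2)$, $d>0$ and $\alpha\in(a,A)$ such that
$$\kappa z_*<1,\qquad y_1:=\kappa\tau_1+3d<\alpha\delta.$$
In particular $y_1<1$. Let $\ell=\frac12\log(T\log T)$ and $F(z)=\exp(z^2-\ell\Omega(z))$, so that $|F(x+iy)|\le e^{1-y^2-\ell\omega(x+iy)}$. For $x\in\{0,z_*,1\}$, define the entire function
$$I_x(s)=\frac1{2\pi}\int F(x+iy)e^{-\kappa(x+iy)s}dy,$$
which is real on $\R$. As $F$ is bounded near $0$, Cauchy's theorem gives
\begin{equation}\label{cauchy}
I_1=I_{z_*},\qquad I_1(s)-I_0(s)=-\frac1\pi\int_0^{\tau_1}\Im F(t+i0)\,e^{-\kappa ts}dt.
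\end{equation}

$\bullet$ \emph{First step: the gaps.}
Let $P(s)=e^{-ds}(1-e^{-ds})^2$. By \eqref{cauchy},
$$P(s)\big(I_1(s)-I_0(s)\big)=\int_d^{y_1}e^{-ys}\mu(y)dy$$
for a real function $\mu$ with $|\mu|\le4$. The double zero of $P$ at $0$ gives $\int\mu=\int y\mu(y)dy=0$. Let $\Pi_0$ put mass $1/3$ at $d$, mass $1/3$ at $y_1$, and mass $1/3$ uniformly on $[d,y_1]$. For $c\le1/12$, the measure $\Pi_1=\Pi_0+c\mu(y)dy$ is a probability with the same mean $\bar y$. We take $n=\lceil\alpha T/\bar y\rceil$. Then $\E(\Lambda-1)^2\le C/T$ under both hypotheses.

$\bullet$ \emph{Second step: the processes.}
Let $\Lap(s)=\int e^{-ys}\Pi_0(dy)$ and $\Sigma=\{|\Im s|<\pi\}$. For $s\in\Sigma$, the arguments of $e^{-ys}$, $d\le y\le y_1$, lie in an interval of length at most $\pi y_1<\pi$. Using the two atoms, we get
$$|\Lap'(s)|\ge C^{-1}\big(e^{-d\Re s}+e^{-y_1\Re s}\big).$$
Hence $|P(s)|$, $|P(I_1-I_0)(s)|$ and $\sup_{|s'-s|\le1}|\Lap''(s')|$ are at most $C|\Lap'(s)|$ on $\Sigma$. On $\Sigma$ we also have $|I_0|\le C$ and $|I_1(s)|\le Ce^{-\kappa\Re s}$. So $\Theta=PI_1/\Lap'$ satisfies
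\begin{equation}\label{Th}
|\Theta(s)|\le C\min(1,e^{-\kappa\Re s}),\qquad s\in\Sigma,
\end{equation}
with $C$ independent of $T$. Consider the equation
\begin{equation}\label{impl}
\Lap(s+\Ee)=\Lap(s)+cP(s)I_1(s).
\end{equation}
It says that $\Ee$ is a fixed point of
$$z\mapsto c\Theta(s)-\frac{\Lap(s+z)-\Lap(s)-z\Lap'(s)}{\Lap'(s)}.$$
For $c$ small, this map is a contraction of a small disc centered at $0$, uniformly in $s\in\Sigma$ and in $T$. Iterating from $0$ gives a holomorphic solution $\Ee(s)$ on $\Sigma$, real on $\R$, with
\begin{equation}\label{Eb}
|\Ee|\le2c|\Theta|,\qquad|\Ee-c\Theta|\le C|\Ee|^2,\qquad\Ee(0)=0.
\end{equation}

Let $\mathcal C$ be the union of the rays $\arg p=\pm3\pi/4$, oriented upwards, and define the real function
\begin{equation}\label{q}
q(x)=-\frac1{2\pi i}\int_{\mathcal C}e^{px}\Ee(\log p)\,dp,\qquad x>0.
\end{equation}
By \eqref{Th} and \eqref{Eb},
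$$|q^{(j)}(x)|\le Cc\int_0^\infty v^j\min(1,v^{-\kappa})e^{-vx/\sqrt2}dv.$$
Thus $|q(x)|\le Cc/(1+x)$, and $|q^{(j)}(x)|\le C_jc\,x^{\kappa-1-j}$ for $j\ge1$. Fubini's theorem and Cauchy's formula in the sector $|\arg p|<3\pi/4$ give
\begin{equation}\label{lapq}
\int_0^\infty e^{-px}q(x)dx=-\Ee(\log p),\qquad\Re p>0.
\end{equation}
We choose
$$N_0(x)=\alpha e^{-x}\big(x^{-1}+q(x)\big)\ind_{x>0},\qquad N_1(x)=\alpha e^{-x}x^{-1}\ind_{x>0}.$$
For $c$ small, $N_0\ge0$. Since $\kappa>1$, the derivative $q'$ is integrable at $0$. So all the quantities in G2 and G4($\beta$) are $O(c)$ for the perturbation $N_0-N_1$, and this remains true after a change of scale by $\lambda\in[1,2]$.

$\bullet$ \emph{Third step: the divergence.}
Put $s=\log(1-iu)$. Then $w_1(u)=\alpha s$ and, by \eqref{lapq}, $w_0(u)=\alpha(s+\Ee(s))$. By \eqref{impl} and the first step, the characteristic functions of $Q_0$ and $Q_1$ are respectively
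$$\Lap(s)+cP(s)I_1(s)\qquad\text{and}\qquad\Lap(s)+cP(s)\big(I_1(s)-I_0(s)\big).$$
Their difference is $cP(s)I_0(s)$, so $Q_0-Q_1$ has density
$$\frac c{2\pi}\int F(iy)\big(\gamma_{d+i\kappa y}-2\gamma_{2d+i\kappa y}+\gamma_{3d+i\kappa y}\big)dy.$$
Now $|F(iy)|=e^{-\ell-y^2}$, and $|1/\Gamma(jd+i\kappa y)|\le Ce^{C|y|}$ for $j=1,2,3$. As $3d\le y_1$, this density is bounded in modulus by $Ce^{-\ell}(\gamma_d+\gamma_{y_1})$. The density of $Q_1$ is at least $(\gamma_d+\gamma_{y_1})/3$. Therefore
$$nH^2(Q_0,Q_1)\le Cne^{-2\ell}\le C/\log T.$$

$\bullet$ \emph{Fourth step: the separation.}
Let $\zeta_T=e^{-\ell\theta_1}/\sqrt\ell$. By Proposition~\ref{conf}(b),
$$\Omega(z_*+iy)=\theta_1+\tfrac12|\Omega''(z_*)|y^2+O(|y|^3)\quad(y\to0),$$
and $\omega(z_*+iy)\ge\theta_1+\min(y^2,1)/C$ for all $y$. In $I_{z_*}$, the part $|y|>1$ is thus negligible, and in the other part we substitute $y=y'/\sqrt\ell$. Since $I_1=I_{z_*}$, we obtain for $s\in\Sigma$
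$$|I_1(s)|\le C\zeta_Te^{-\kappa z_*\Re s},\qquad\frac{I_1(s)}{\zeta_T}\to c_*e^{-\kappa z_*s},\qquad c_*=\frac{e^{z_*^2}}{\sqrt{2\pi|\Omega''(z_*)|}}.$$
With \eqref{Eb}, this gives $|\Ee(\log p)|\le C\zeta_T|p|^{-\kappa z_*}$ and
$$\Ee(s)/\zeta_T\to\Ee_\infty(s):=c\,c_*e^{-\kappa z_*s}P(s)/\Lap'(s).$$
As $0<\kappa z_*<1$, dominated convergence shows that $q(x)/\zeta_T\to q_\infty(x)$, where $q_\infty$ is given by \eqref{q} with $\Ee_\infty$. Formula \eqref{lapq} holds for $q_\infty$ and $\Ee_\infty$, by the same proof, so $q_\infty$ is not identically zero. It is analytic on $(0,\infty)$, since its integral converges for $|\arg x|<\pi/4$. Hence $q_\infty(\lambda x_0)\ne0$ for some $\lambda\in[1,2]$.

After dividing the processes by this $\lambda$, we have $\varsigma\ge\zeta_T/C$, and $\sqrt T\zeta_T\to\infty$. Since $a<\alpha<A$ and $y_1<\alpha\delta$, the probability of \eqref{adm} tends to $1$. Lemma~\ref{red} gives $R_T\ge\zeta_T^2/C\ge C^{-1}(\log T)^{-2}T^{-\theta_1}$. $\Box$

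\medskip
\noindent\emph{Proof of Theorem \ref{lower}(iii).}
We use an explicit case of the infinite divisibility of exponential mixtures \cite{St}. Let
$$d=T^{-1/2},\qquad p=cd,\qquad\alpha=A(1-d/2),\qquad n=\lceil\alpha T/(d+p)\rceil.$$
Both functions $g_j$ vanish on $(-\infty,0)$, and for $x>0$
$$g_0(x)=\frac\alpha{1+c}\Big(e^{-x}+\frac{cx}p\int_1^{1/(1-p)}e^{-vx}dv\Big),\qquad g_1(x)=\alpha e^{-x}.$$
So $N_0$ is a Gamma L\'evy density with parameter $\alpha/(1+c)$, plus a nonnegative perturbation of size $O(c)$. Let $\Pi_0$ be the point mass at $d+p$. Let $\Pi_1$ give mass $1-p$ to $d$ and mass $p$ to $1-d$. We compute
$$e^{-(d+p)w_0(u)/\alpha}=(1-iu)^{-d}\,\frac{1-i(1-p)u}{1-iu}=\frac{1-p}{(1-iu)^d}+\frac p{(1-iu)^{1+d}}.$$
Hence $Q_0$ and $Q_1$ have densities $(1-p)\gamma_d+p\gamma_{1+d}$ and $(1-p)\gamma_d+p\gamma_{1-d}$. By convexity,
$$nH^2(Q_0,Q_1)\le2np\Big(1-\frac1{\sqrt{\Gamma(1+d)\Gamma(1-d)}}\Big)\le Cnpd^2\le Cc.$$
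Next, $g_0(x)-g_1(x)\to Ac(1+c)^{-1}(x-1)e^{-x}$. We divide the processes by $\lambda\in\{1,2\}$ with $\lambda x_0\ne1$. Then $\varsigma$ has a positive limit.

Under both hypotheses, $|\E\Lambda-1|\le3cd$ and $\Var\Lambda\le np/(\alpha T)^2\le Ccd^2$ for $T$ large. So $|\Lambda-1|\le d/2$ with probability at least $1-Cc$. On this event $\alpha\Lambda\le A$ and $\alpha\Lambda\delta\ge(1-d/2)^2\ge1-d$. Also $\alpha\Lambda/(1+c)\ge a$ for $c$ small and $T$ large. Thus \eqref{adm} holds, and Lemma~\ref{red} ends the proof. $\Box$

\subsection{Proof of Theorem \ref{main}}

With $k=\sin(\pi\tau/2)$, formula \eqref{expo} gives
$$\sin\frac{\pi\theta}2=\frac{1-k}{1+k},\qquad\theta'(\tau)=-\sqrt{\frac{1-k}{k(1+k)}}\le-\sqrt{\sin\frac{\pi\theta}2}\le-\theta.$$
On the other hand $\rho'/\rho=-2/(2\beta+1+2\tau)>-1$. So $\theta/\rho$ decreases strictly on $(0,1)$, from $1+1/(2\beta)$ to $0$, and this defines $\tau_\beta$.

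The upper bounds follow from Proposition~\ref{upper}, with $\tau_0=\tau$ if $\delta$ is fixed and $\limsup\tau<\tau_0<\tau_\beta$ otherwise, and from $R_T\le(A+L)^2$. The lower bounds follow from Theorem~\ref{lower}, with $\tau_1$ arbitrarily close to $\tau$. $\Box$

\subsection{Proof of Theorem \ref{adapt}}

By \eqref{mb}, the function $K^*(hu)/m(u)$ and its derivative are bounded by $C\ju^\tau$. Hence $\mathcal K_h(x)$ and $x\mathcal K_h(x)$ are bounded by $Ch^{-1-\tau}$, and so is $z\mathcal K_h(x_0-z)$. Let $\xi_h=\hat g_h^\circ-\E\hat g_h^\circ$. Bernstein's inequality and the variance bound of Lemma~\ref{bv}, which does not use G4, give for $h\in\mathcal H$
$$\pr\big(\xi_h^2>V(h)/12\big)\le2\exp\Big(-C^{-1}\min\big(C_0\log T,\sqrt{C_0Th\log T}\big)\Big)\le T^{-2},$$
if $C_0$ is large, because $Th\ge T^{2/3}$.

So, with probability at least $1-2/T$, the event $E$ holds and $\xi_h^2\le V(h)/12$ for all $h\in\mathcal H$. In that case $3(\xi_h-\xi_{h'})^2\le V(h')$ for $h'\le h$. Lemma~\ref{bv} and \eqref{rem} then yield
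$$B(h)+(\hat g_h-g(x_0))^2\le C\big(h^{2\beta}+V(h)+\eta_T^2J^2\big).$$
By the definitions of $B$ and $\hat h$,
$$(\hat g_{\hat h}-\hat g_h)^2\le B(h\vee\hat h)+V(h\wedge\hat h)\le2\big(B(h)+V(h)\big).$$
It remains to take $h\in\mathcal H$ of order $(\log T/T)^{1/(2\beta+1+2\tau)}$ and to use \eqref{Jb}. The complementary event contributes at most $C/T$. $\Box$

\subsection{Proof of Proposition \ref{known}}

The lower bound is Theorem~\ref{lower}(i). When the gaps are known, $\check m(u)=T^{-1}\sum_k\Delta_ke^{iuZ_k}$ is an unbiased estimator of $m(u)$. Its terms are bounded by $\delta/T$ and its variance is at most $\delta/T$. As in the proof of Proposition~\ref{upper}, $\|\check m-m\|_T\le\eps_T$ with probability at least $1-1/T$.

In \eqref{est}, now take for $\hat m$ the function of a model which minimizes $\|\check m-\hat m\|_T$ up to $\eps_T$, and take $h=T^{-1/(2\beta+1+2\tau)}$. On the above event, \eqref{mb} gives $|m/\hat m-1|\le C\eps_Th^{-\tau}\log T$ for $|u|\le1/h$. By \eqref{Jb}, the last term in Proposition~\ref{upper} is replaced by $(\log T)^6/(Th^{2\tau})=o(T^{-\rho(\tau)})$. $\Box$

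\subsection{Proof of Proposition \ref{conf}}\label{pconf}

Let $k=\sin(\pi\tau/2)$. The function $\tan(\pi z/2)$ maps the strip $0<\Re z<1$ conformally onto the right half-plane. Hence
$$v(z)=\sqrt{(1-k^2)\tan^2(\pi z/2)-k^2}$$
maps $U$ conformally onto the right half-plane, and it sends the two halves of the imaginary axis to the segments $\pm i(k,1)$. We define
$$\Omega=\frac2\pi\big(\arctan(v/k)-\arctan v\big).$$
On the right half-plane, $\Re\arctan v$ is bounded. Its limit at $iy$ is $0$ if $|y|<1$ and $\pi/2$ if $|y|>1$. This gives the boundary values in (a), and $0\le\omega\le1$ follows from the maximum principle.

With $p=\sin^2(\pi z/2)$ we have $v^2=(p-k^2)/(1-p)$, and differentiation gives
$$\Omega'(z)=\frac{k-p}{\sqrt p\,\sqrt{p-k^2}}.$$
Let $z_*\in(\tau,1)$ be the point where $p=k$. Then $\Omega'(z_*)=0$ and $\Omega''(z_*)<0$. Also $v(z_*)=\sqrt k$, whence $\Omega(z_*)=\theta(\tau)$. If $\Im z>0$, then $\Im p>0$, and since $0<k^2<k$,
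$$\arg(-\Omega')=\arg(p-k)-\tfrac12\arg p-\tfrac12\arg(p-k^2)\in(0,\pi).$$
Thus $\partial_y\omega=\Im(-\Omega')>0$ for $y>0$, which proves (b).

The bounded harmonic function $1-\Re z-\omega(z)$ vanishes on the two vertical lines and is positive on the slit. So it is positive at $z_*$. It tends to $0$ uniformly as $|\Im z|\to\infty$, because $\Omega'\to-1$. For $|\Im z|$ large, it is therefore smaller than its value at $z_*$. This is (c). $\Box$

\subsection{Proof of Proposition \ref{extra}}\label{pextra}

Write $\theta=\theta(\tau)$ and $\lambda=1-3/(\tau\ell)$, and let
$$f(s)=D(\lambda s)\Big(\frac{1-e^{-s/\ell}}{s/\ell}\Big)^3.$$
Then $|f(s)|\le C(1+|s|)(1+|s|/\ell)^{-3}e^{\tau(\Re s)_-}$. Note that $\int_0^\infty(1+x)(1+x/\ell)^{-3}dx\le C\ell^2$. The entire function $e^{\tau s/2}f(s)$ has exponential type at most $\tau/2$ and is square integrable on the imaginary axis. By the Paley--Wiener theorem \cite[Theorem 19.3]{Ru}, $f(s)=\int_0^\tau e^{-ts}\varphi(t)dt$ for some $\varphi\in\mathbb L^2$. Let
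$$S(z)=\int_0^\tau\frac{\varphi(t)}{t-z}dt,\qquad z\notin[0,\tau].$$
By Fubini's theorem, $S(z)$ is the integral of $e^{zs}f(s)$ along $[0,\infty)$ if $\Re z<0$, and along $\pm i[0,\infty)$ if $\pm\Im z>0$. The second representation gives $|S|\le C\ell^2$ everywhere. Set
$$S_1(z)=S(z)-\int_0^\ell e^{zs}f(s)ds.$$
On $[0,\ell]$ we have $|f(s)|\le C\ell e^{-s}$, so $|S_1(z)|\le C\ell^2$ for $\Re z\le1$. For $\Re z<0$, the first representation gives
$$|S_1(z)|\le\int_\ell^\infty|f(s)|ds\le C\ell^2\eps.$$

The function $\log|S_1|+\ell\omega$ is subharmonic and bounded above on $U$. Its boundary values are at most $\log(C\ell^2)$, except perhaps at $0$ and $\infty$. By the extended maximum principle, which allows finitely many exceptional points \cite[Section 3.6]{Ra}, we get $|S_1|\le C\ell^2\eps^{\omega}$ on $U$.

Let $\mathcal R$ be the boundary of the rectangle $[-1/\ell,z_*]\times[-y_*,y_*]$. We claim that
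$$|S_1(z)|\le C\ell^2\eps^\theta e^{-\ell(z_*-\Re z)},\qquad z\in\mathcal R.$$
On the right side this follows from Proposition~\ref{conf}(b). On the horizontal sides, for $\Re z>0$, it follows from (c). For $\Re z\le0$ it follows from $|S_1|\le C\ell^2\eps$ and $\theta+z_*<1$.

Since $S-S_1$ is entire, Cauchy's formula gives $f(s)=-(2\pi i)^{-1}\int_{\mathcal R}e^{-zs}S_1(z)dz$. If $\Re s\le\ell$ and $|\Im s|\le2R+2$, then $|e^{-zs}|\le Ce^{-z_*\Re s}e^{\ell(z_*-\Re z)}$ on $\mathcal R$, and therefore
$$|f(s)|\le C\ell^2\eps^\theta e^{-z_*\Re s}.$$
The factor $(1-e^{-s/\ell})/(s/\ell)$ is bounded away from $0$ for $|s|\le2\ell$, and $z_*>\tau$. We obtain the announced bound for $D$ on the region of the statement enlarged by $1$ in every direction. Cauchy's inequality gives the bound for $D'$. $\Box$

\end{document}
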